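\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Short Proof of the Error Bounds for Prediction with Missing Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the strong error bounds of Harlim, Jiang, Liang and Yang for learned closure models: the bound $\mathcal{O}(a^T\epsilon)$ for models with memory, and the finite-time bound $\mathcal{O}(\epsilon T^2\Delta^2)$ for Euler--Maruyama dynamics. The proof follows a single number, the largest error made so far in any variable. This number satisfies a first-order inequality whatever the memory length, and the resulting exponential bound is sharp up to a factor of two. Like the original proofs, ours uses the learning error at the states visited by the closure model. It also covers Lipschitz estimators whose error is known only under the invariant measure. Examples show that the error under the invariant measure, with no further condition, is not enough for either bound.
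\end{abstract}

\section{Introduction}

When part of a dynamical system is unknown, one can fit that part to data and couple the fit to the known equations. A basic question about such a closure model is how the error of the fit, $\epsilon$, affects the predicted trajectory. Harlim, Jiang, Liang and Yang \cite{HJLY} addressed this question for models with memory. Their general result, \cite[Theorem~3]{HJLY}, bounds the expected maximal error of the resolved variables over $T$ steps by $\mathcal{O}(a^T\epsilon)$, with $a$ independent of $T$ and $\epsilon$. Their Theorem~1 is the case without memory. Their Theorem~2 gives the finite-time rate $\mathcal{O}(\epsilon T^2\Delta^2)$ for an Euler--Maruyama scheme with step $\Delta$. We prove all three bounds and keep their numbering.

The proofs in \cite{HJLY} use one recursion for the resolved error and another for the unresolved error. With memory, they estimate a Mori--Zwanzig expansion term by term, invoke the Burkholder--Davis--Gundy inequality, solve one recursion by a Gronwall lemma with delay, substitute the result into the other, and apply the lemma again. The substitution also has a cost: the base $1+L$ obtained in \cite[Appendix~C]{HJLY} itself grows exponentially with $T$, so the argument as written gives $e^{cT^2}\epsilon$. The Euler--Maruyama case is handled by diagonalizing a matrix and expanding its powers. We replace these steps by one observation. If $M_t$ is the largest error in any variable up to time $t$, and $L>1$ is a Lipschitz constant, then
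\[
M_{t+1}\le L M_t+(\text{learning error})+(\text{noise}).
\]
The same maximum accounts for the coupling, for the memory, and for the maximum over time in the conclusion. What remains is a geometric sum, and it gives $a=L$.

The ingredients are classical. Measuring a history by its supremum is standard for delay equations \cite{HVL}. For learned models, the closest arguments are the discrete Gronwall recursions of Venkatraman, Hebert and Bagnell \cite{VHB} and of Asadi, Misra and Littman \cite[Theorem~1]{AML}; see \cite{Gross} for a recent use. From \cite{AML} we take the observation that the Lipschitz constant of either the true or the learned map may be used. That theorem concerns Markov models with a uniform one-step error, and compares distributions at a single time. Among later results on closure, \cite{LS} develops a general framework for learning model error, \cite{VB} treats linear systems with memory, and \cite{HHL} bounds solver and interpolation errors given a multi-step bound for the learned map. We claim no novelty for the scalar recursion. The simplification is that the bounds of \cite{HJLY} reduce to it in one step, with no auxiliary lemma.

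One hypothesis needs care. In \cite{HJLY}, the mean-square learning error is defined under the invariant measure, but all three proofs apply it at the states of the closure model, which have a different law. We state this use as an explicit hypothesis and prove the full conclusions from it. If the error is assumed small \emph{only} under the invariant measure, the three statements are false, already at $T=3$. For that reading we prove the bounds for uniformly Lipschitz estimators. When the unresolved noise is nondegenerate, we also prove the Euler--Maruyama bound for arbitrary estimators outside an event of probability $\mathcal{O}(\epsilon^2)$. This mismatch of distributions is the motivation of \cite{VHB}, and Zhang, Harlim and Li \cite{ZHL} found a similar insufficiency of the $L^2$ error for invariant statistics.

Section~\ref{sec:bounds} sets up the problem and states the bounds. Section~\ref{sec:examples} tests their sharpness and their hypotheses on examples, and Section~\ref{sec:summary} is a summary. The proofs are in the appendices. Appendices~\ref{app:A} and~\ref{app:B}, which prove the three theorems, can be read directly after Section~\ref{sec:bounds}.

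\section{Error Bounds for Data-Driven Closure Models}\label{sec:bounds}

Consider a system $x_{t+1}=\F(x_t,y_t)$, $y_{t+1}=\G(x_t,y_t)$ with an invariant probability measure $\mu$. The map $\G$ is unknown. The known map depends on $y$ only through an identifiable variable $\theta=\Theta(x,y)$, and we write it as $\F(x,\theta)$. The variables $x$ and $\theta$ lie in separable Hilbert spaces. For a memory length $m\ge0$, put
\[
z_t=(x_{t-m},\dots,x_t,\theta_{t-m},\dots,\theta_t).
\]
The norm of a tuple is \emph{the largest of the norms of its entries}. A map that is Lipschitz in each entry is Lipschitz for this norm, with the sum of the constants.

The dynamics with finite memory and its closure model are
\begin{align}
x_{t+1}&=\F(x_t,\theta_t), & \theta_{t+1}&=H(z_t),\label{true}\\
\hat x_{t+1}&=\F(\hat x_t,\hat\theta_t), & \hat\theta_{t+1}&=H^\epsilon(\hat z_t)+\xi_{t+1}.\label{closure}
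\end{align}
They always start from the same, possibly random, state $\hat z_0=z_0$. The target $H$ and its estimator $H^\epsilon$ are Borel maps, denoted by $\E[\Theta_{t+1}|\,\cdot\,]$ and $\E^\epsilon[\Theta_{t+1}|\,\cdot\,]$ in \cite{HJLY}. Let $h=H^\epsilon-H$, and let $\nu$ be the law of $z_t$ in the stationary system. Throughout, the learning error satisfies
\begin{equation}\label{train}
\int|h|^2\,d\nu\le\epsilon^2,
\end{equation}
where any constant factor has been absorbed into $\epsilon$. The $\xi_t$ form a Gaussian white noise with the mean square of the stationary residual, so that
\begin{equation}\label{noise}
\E|\xi_t|^2=\int|h|^2\,d\nu\le\epsilon^2 .
\end{equation}
Fix a horizon $T\ge1$ and a constant $L>0$.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[(a)] $H$ is $L$-Lipschitz, and $\E|h(\hat z_t)|^2\le\epsilon^2$ for $0\le t<T$.
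\item[(b)] $H^\epsilon$ is $L$-Lipschitz, and $\E|h(z_t)|^2\le\epsilon^2$ for $0\le t<T$.
\end{itemize}
\end{assumption}

Case (a) is the setting of the proofs in \cite{HJLY}, and it requires no regularity of the estimator. Case (b) is an addition. Its error condition is just \eqref{train} when the true system is stationary. Ergodicity is not needed in either case.

\subsection{Closure with fully identifiable variables}

Suppose first that $\theta=y$. Then \eqref{true} holds with $m=0$ and $H=\G$, and $\nu=\mu$.

\begin{theorem}\label{thm1}
Let $\theta=y$ and $m=0$. If $\F$ is $L$-Lipschitz and Assumption~\ref{ass} holds, with $L>1$, then
\[
\E\Big[\max_{0\le t\le T}|\hat x_t-x_t|\Big]\le\frac{2}{L-1}\,L^T\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The condition $L>1$ is no restriction, since a Lipschitz constant can be enlarged. A better bound holds when each step is small. Let $z_t=(x_t,y_t)\in\mathbb{R}^k\times\mathbb{R}^n$, and consider an Euler--Maruyama scheme and its closure model,
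\begin{align}
x_{t+1}&=x_t+\Delta f(z_t)+\sigma_x\Delta^{1/2}\xi_{x,t+1}, &
y_{t+1}&=y_t+\Delta g(z_t)+\sigma_y\Delta^{1/2}\xi_{y,t+1},\label{EM}\\
\hat x_{t+1}&=\hat x_t+\Delta f(\hat z_t)+\sigma_x\Delta^{1/2}\xi_{x,t+1}, &
\hat y_{t+1}&=\hat y_t+\Delta g^\epsilon(\hat z_t)+\hat\sigma_y\Delta^{1/2}\xi_{y,t+1}.\label{EMhat}
\end{align}
The noises are independent standard Gaussian vectors, independent of $z_0=\hat z_0$, and $\sigma_x,\sigma_y\ge0$. In \eqref{train} and Assumption~\ref{ass} we now take $H=g$ and $H^\epsilon=g^\epsilon$, and $\nu=\mu$ is an invariant law of \eqref{EM}. The amplitude $\hat\sigma_y\ge0$ is fitted to the stationary residual per coordinate. As in \cite{HJLY}, this gives
\begin{equation}\label{sigma}
n\hat\sigma_y^2\Delta:=\E_\mu\big|y_1-y_0-\Delta g^\epsilon(z_0)\big|^2
=n\sigma_y^2\Delta+\Delta^2\int|h|^2\,d\mu ,
\end{equation}
because the residual is $\sigma_y\Delta^{1/2}\xi_{y,1}-\Delta h(z_0)$, and $\xi_{y,1}$ is centered and independent of $z_0$.

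\begin{theorem}\label{thm2}
If $f$ is $L$-Lipschitz and Assumption~\ref{ass} holds, then the solutions of \eqref{EM} and \eqref{EMhat} satisfy
\[
\E\Big[\max_{0\le t\le T}|\hat x_t-x_t|\Big]\le Le^{LT\Delta}\,\epsilon\,T^2\Delta^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

This is $\mathcal{O}(\epsilon T^2\Delta^2)$ for bounded model time $T\Delta$, which is the range in which the Taylor expansion in \cite[Appendix~B]{HJLY} applies. Section~\ref{sec:sharp} shows that the quadratic rate cannot hold for all times.

\subsection{Closure with partially identifiable variables}

For general $\Theta$, Theorem~3 of \cite{HJLY} assumes that the true dynamics has the form \eqref{true}, with $H$ given by a finite Mori--Zwanzig expansion. Assumption~2 of that paper is phrased as boundedness of two projected Koopman operators. It is interpreted and used there as Lipschitz continuity of $\F$ and of each term of the expansion, and we take it in the same sense (see Section~\ref{sec:false}). We need this only for $\F$ and the sum $H$, so the expansion plays no further role.

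\begin{theorem}\label{thm3}
Let $m\ge0$. If $\F$ is $L$-Lipschitz and Assumption~\ref{ass} holds, with $L>1$, then the solutions of \eqref{true} and \eqref{closure} satisfy
\[
\E\Big[\max_{0\le t\le T+1}|\hat x_t-x_t|\Big]\le2\epsilon\,(L+L^2+\dots+L^T)\le\frac{2L}{L-1}\,L^T\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Thus the bound $\mathcal{O}(a^T\epsilon)$ holds with $a=L$, and the memory length enters only through $L$.

\section{Analytical Examples}\label{sec:examples}

In the following examples $x$ and $y$ are real, $\theta=y$, and $0<\Delta\le1$. Each true system has a unique invariant probability measure, as \cite{HJLY} requires, and is started from it. In the first two subsections this measure is the point mass at the origin, so $x_t=y_t=0$. An example with $m=0$ serves for every $m$, since the estimator may ignore the past.

\subsection{Growth in time}\label{sec:sharp}

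Let $\F(x,y)=\G(x,y)=Ly$ with $L>1$, and let $H^\epsilon=\G+\epsilon$. Both cases of Assumption~\ref{ass} hold, and
\[
\E\hat x_{T+1}=L\,\E\hat y_T=\epsilon(L+\dots+L^T).
\]
Hence the first bound of Theorem~\ref{thm3} is sharp up to the factor $2$.

In \eqref{EM}, let $f=y-x$, $g=y$, $\sigma_x=\sigma_y=0$ and $g^\epsilon=g+\epsilon$. Then
$\E\hat x_{T+1}\ge\Delta\,\E\hat y_T=\Delta\epsilon\big((1+\Delta)^T-1\big)$.
So Theorem~\ref{thm2} must contain a factor that is exponential in $T\Delta$.

\subsection{Stationary error in deterministic dynamics}\label{sec:false}

Let $\F(x,y)=y$ and $\G=0$, and take
\[
H^\epsilon(x,y)=\epsilon+\sqrt\epsilon\,\min\{1,|y|/\epsilon\}.
\]
The true maps are Lipschitz, \eqref{train} holds with equality, and $H^\epsilon\to\G$ uniformly as $\epsilon\to0$. However, $\hat y_1=\epsilon+\xi_1$ exceeds $\epsilon$ with probability $1/2$, so
\[
\E|\hat x_3-x_3|\ge\E\hat y_2=\E H^\epsilon(\hat x_1,\hat y_1)\ge\sqrt\epsilon/2 .
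\]
Thus Theorems~1 and~3 of \cite{HJLY} fail if their error hypothesis is read as \eqref{train} alone. If $\sqrt\epsilon$ is replaced by $1$ in $H^\epsilon$, then \eqref{train} still holds and the prediction error does not even tend to zero.

Lipschitz continuity also cannot be weakened to boundedness of the Koopman operator in the supremum norm, a property of every continuous map. For $\F(x,y)=|y|^{1/2}$, $\G=0$ and $H^\epsilon=\epsilon$, the same reasoning gives $\E\hat x_2\ge\sqrt\epsilon/2$.

\subsection{Stationary error in stochastic dynamics}

Noise does not remove the obstruction. In \eqref{EM}, let $f=y-x$, $g=-y$ and $\sigma_x=\sigma_y=1$. Then $\mu$ is a centered Gaussian law under which $y$ has variance $1/(2-\Delta)\le1$. The estimator $g^\epsilon=g+\epsilon e^{y-1}$ therefore satisfies \eqref{train}. Since $y_0$ is Gaussian and
\[
\hat y_1=(1-\Delta)y_0+\Delta\epsilon e^{y_0-1}+\hat\sigma_y\Delta^{1/2}\xi_{y,1},
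\]
we have $\E e^{\hat y_1}=\infty$. The difference $\hat x_3-x_3$ is $\Delta^2\epsilon e^{\hat y_1-1}$ plus an integrable random variable. Hence $\E|\hat x_3-x_3|=\infty$ for every $\epsilon>0$.

When $\sigma_y>0$, such a failure is always confined to a rare event.

\begin{proposition}\label{prop}
In \eqref{EM}--\eqref{EMhat}, let $f$ and $g$ be $L$-Lipschitz, $\sigma_y>0$ and $z_0\sim\mu$. Let $g^\epsilon$ be any Borel map satisfying \eqref{train}. For each $T$ there is an event $A$ such that
\[
\mathbb{P}(A^c)\le\frac{2T\Delta}{\sigma_y^2}\,\epsilon^2,\qquad
\E\Big[\mathbf 1_A\max_{0\le t\le T}|\hat x_t-x_t|\Big]\le\tfrac32Le^{LT\Delta}\,\epsilon\,T^2\Delta^2 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\section{Summary}\label{sec:summary}

The strong error bounds of \cite{HJLY} follow from a first-order inequality for the largest error made so far. A geometric sum gives the exponential bound for any memory length, with the best possible base. For Euler--Maruyama dynamics, one more summation gives the quadratic rate. The learning error may be measured along the closure trajectory if the target is Lipschitz, or along the true trajectory if the estimator is Lipschitz. A Lipschitz target together with a small stationary error does not suffice.

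\appendix

\section{Proof of Theorems~\ref{thm1} and~\ref{thm3}}\label{app:A}

Let $M_t=\max_{0\le s\le t}|\hat z_s-z_s|$, so that $M_0=0$. Put $\delta_t=|h(\hat z_t)|$ in case (a) and $\delta_t=|h(z_t)|$ in case (b). The triangle inequality, through $H(\hat z_t)$ in case (a) and through $H^\epsilon(z_t)$ in case (b), gives
\begin{equation}\label{onestep}
|H^\epsilon(\hat z_t)-H(z_t)|\le LM_t+\delta_t,\qquad\text{where }\E\delta_t\le\epsilon\text{ for }t<T.
\end{equation}
Subtracting \eqref{true} from \eqref{closure}, we see that the two new errors at time $t+1$ satisfy
\[
|\hat x_{t+1}-x_{t+1}|\le LM_t,\qquad |\hat\theta_{t+1}-\theta_{t+1}|\le LM_t+\delta_t+|\xi_{t+1}| .
\]
All older errors are at most $M_t\le LM_t$. Therefore
\begin{equation}\label{rec}
M_{t+1}\le LM_t+\delta_t+|\xi_{t+1}| .
\end{equation}
By \eqref{noise}, $\E M_{t+1}\le L\,\E M_t+2\epsilon$ for $t<T$, and so $\E M_T\le2\epsilon(1+L+\dots+L^{T-1})$. This proves Theorem~\ref{thm1}. It also proves Theorem~\ref{thm3}, because $\max_{t\le T+1}|\hat x_t-x_t|\le LM_T$. \qed

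\medskip\noindent\textbf{Remark.} The extension to imperfect finite memory noted in \cite{HJLY} follows as well. Suppose that the equation for $\theta_{t+1}$ in \eqref{true} has an extra term $R_{t+1}$ with $\E|R_{t+1}|^2\le\epsilon_m^2$, both in stationarity and along the given trajectory. Then \eqref{rec} gains the term $|R_{t+1}|$, and the fitted noise has $\E|\xi_t|\le\epsilon+\epsilon_m$. The bounds hold with $\epsilon+\epsilon_m$ in place of $\epsilon$.

\section{Proof of Theorem~\ref{thm2}}\label{app:B}

Keep $M_t$ and $\delta_t$, and put $r_t=\delta_t+\Delta^{-1/2}(\hat\sigma_y-\sigma_y)|\xi_{y,t+1}|$. By \eqref{sigma}, we have $\hat\sigma_y\ge\sigma_y\ge0$ and
\[
n(\hat\sigma_y-\sigma_y)^2\le n(\hat\sigma_y^2-\sigma_y^2)\le\Delta\epsilon^2 .
\]
Since $\E|\xi_{y,t+1}|\le\sqrt n$, it follows that $\E r_t\le2\epsilon$ for $t<T$. Subtracting \eqref{EM} from \eqref{EMhat} and using \eqref{onestep} gives
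\[
M_{t+1}\le(1+L\Delta)M_t+\Delta r_t,\qquad\text{hence}\qquad M_t\le\Delta e^{LT\Delta}\sum_{s<t}r_s\quad(t\le T).
\]
The noise cancels in the equation for $\hat x-x$, so step $t+1$ changes this difference by at most $L\Delta M_t$. Thus
\begin{equation}\label{path}
\max_{0\le t\le T}|\hat x_t-x_t|\le L\Delta\sum_{t<T}M_t\le L\Delta^2e^{LT\Delta}\sum_{0\le s<t<T}r_s .
\end{equation}
The last sum has at most $T^2/2$ terms, each with mean at most $2\epsilon$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:C}

We borrow two ideas from the analysis of diffusion models: computing a relative entropy along the true process \cite{CCL}, and discarding a small set of bad paths \cite{LLT}.

Let $P$ and $\hat P$ be the laws of $(z_0,\dots,z_T)$ and $(\hat z_0,\dots,\hat z_T)$. The two chains have the same initial law and the same transition rule for $x$. Hence $\rho=dP/d\hat P$ is the product of the ratios of the Gaussian transition densities for $y$. Along the true path,
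\[
\log\rho=\sum_{t<T}\Big(\frac n2\log\frac{\hat\sigma_y^2}{\sigma_y^2}
+\frac{|y_{t+1}-y_t-\Delta g^\epsilon(z_t)|^2}{2\hat\sigma_y^2\Delta}-\frac{|\xi_{y,t+1}|^2}{2}\Big).
\]
By stationarity and \eqref{sigma}, the last two fractions both have mean $n/2$. With $\phi(s)=s\log s-s+1$, we obtain
\[
\int\phi(\rho)\,d\hat P=\int\log\rho\,dP=\frac{nT}{2}\log\frac{\hat\sigma_y^2}{\sigma_y^2}\le\frac{T\Delta\epsilon^2}{2\sigma_y^2}.
\]
Let $A=\{\rho(\hat z_0,\dots,\hat z_T)\ge1/4\}$. The function $\phi$ is nonnegative and exceeds $1/4$ on $(0,1/4]$, so Markov's inequality gives the bound on $\mathbb{P}(A^c)$. Moreover, $\mathbf 1_A\le4\rho(\hat z_0,\dots,\hat z_T)$, so for $t<T$,
\[
\E\big[\mathbf 1_A|h(\hat z_t)|^2\big]\le4\,\E|h(z_t)|^2\le4\epsilon^2 .
\]
With $\delta_t=|h(\hat z_t)|$, this gives $\E[\mathbf 1_Ar_t]\le3\epsilon$. For this choice of $\delta_t$, the pathwise inequality \eqref{path} uses only the Lipschitz continuity of $f$ and $g$. Multiplying it by $\mathbf 1_A$ and taking expectations completes the proof. \qed

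\begin{thebibliography}{10}

\bibitem{AML}
K.~Asadi, D.~Misra, and M.~L. Littman.
\newblock Lipschitz continuity in model-based reinforcement learning.
\newblock In {\em Proceedings of the 35th International Conference on Machine Learning}, 2018. arXiv:1804.07193.

\bibitem{CCL}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang.
\newblock Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions.
\newblock {\em arXiv:2209.11215}, 2022.

\bibitem{Gross}
M.~Gross.
\newblock Flow map learning in nonlinear vector autoregressive models: influence of the feature-library structure on the training error.
\newblock {\em arXiv:2605.31438}, 2026.

\bibitem{HHL}
E.~Habbershaw, J.~Harlim, and S.~Liang.
\newblock Learning closure of dynamical systems with kernel ridge regression.
\newblock {\em arXiv:2610.02564}, 2026.

\bibitem{HVL}
J.~K. Hale and S.~M. Verduyn~Lunel.
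\newblock {\em Introduction to Functional Differential Equations}.
\newblock Springer, 1993.

\bibitem{HJLY}
J.~Harlim, S.~W. Jiang, S.~Liang, and H.~Yang.
\newblock Machine learning for prediction with missing dynamics.
\newblock {\em J. Comput. Phys.}, 428:109922, 2021. Numbering refers to arXiv:1910.05861, version of July 2020.

\bibitem{LLT}
H.~Lee, J.~Lu, and Y.~Tan.
\newblock Convergence for score-based generative modeling with polynomial complexity.
\newblock In {\em Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{LS}
M.~E. Levine and A.~M. Stuart.
\newblock A framework for machine learning of model error in dynamical systems.
\newblock {\em arXiv:2107.06658}, 2021.

\bibitem{VHB}
A.~Venkatraman, M.~Hebert, and J.~A. Bagnell.
\newblock Improving multi-step prediction of learned time series models.
\newblock In {\em Proceedings of the AAAI Conference on Artificial Intelligence}, 29(1), 2015.

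\bibitem{VB}
A.~Vijaywargiya and G.~Biros.
\newblock Inverse problems for history-enriched linear model reduction.
\newblock {\em arXiv:2601.07101}, 2026.

\bibitem{ZHL}
H.~Zhang, J.~Harlim, and X.~Li.
\newblock Error bounds of the invariant statistics in machine learning of ergodic {I}t\^o diffusions.
\newblock {\em arXiv:2105.10102}, 2021.

\end{thebibliography}

\end{document}
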